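# What fixation in multi-player games can detect about a fluctuating environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which properties of a Markovian environment can decide the outcome of an evolutionary game. We consider the Moran process with two types in the limit of large populations, with the game and the switching probabilities per time step held fixed. If two irreducible switching matrices have the same principal minors, then in every game their fixation probabilities, fixation times and sojourn times agree up to factors bounded in the population size. This covers time reversal of the environment, and any re-ordering of a cycle of environments. If the principal minors differ, there is a game, with sufficiently many players, in which a single mutant fixates with probability close to one in the first environment and with exponentially small probability in the second. For two environmental states, any two disjoint compact sets of switching parameters can be separated in this way, even by games whose payoff differences in the two states are exact opposites.

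## 1. Introduction

The fate of a mutant depends on selection, on random drift, and on the way external conditions vary in time. A standard model with all three ingredients is a birth-death process whose rates are set by a Markov chain of environmental states. Such a chain has many features: the time spent in each state, the speed of switching, and the order in which the states are visited. It is not obvious which of these a population can respond to.

Ashcroft, Altrock and Galla [1] computed fixation probabilities and times for this model. They found that switching between two-player games can favour a mutant more than either game does on its own. Baron and Galla [2] added a theory of sojourn times, and applied it to three-player games with opposite payoff differences in two environments. In their example the conditional fixation time has a minimum in the plane of switching parameters, while the fixation probability appears to be monotonic. Later work includes large-population asymptotics for fluctuating frequency-independent selection [3], persistence in the piecewise deterministic limit [4], and carrying capacities with many states [5].

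These studies start from a given form of interaction and determine its response to the environment. The purpose of this work is to consider all multi-player games at once, and to determine which differences between environments any of them can detect. We do this for large populations, with a switching matrix that is irreducible and independent of the population size.

The answer is that games detect the principal minors of the switching matrix. All other information, including the direction of time, changes fixation probabilities and sojourn times only by bounded factors. Conversely, any difference in the principal minors can decide between near-certain fixation and near-certain extinction, provided the number of players is not restricted. For two environmental states, the regions of success and failure can be drawn at will.

The use of a tilted principal eigenvalue to describe rare events in switching systems is well established [6,7], and WKB methods have been applied to games with extrinsic noise in [8]. Effective potentials for walks on a strip, in a disordered setting, appear in [9]. Our first theorem belongs to this line of work. It gives estimates up to constants for all sojourn times, uniformly through the fixed points and up to the absorbing boundaries, with no non-degeneracy assumption. To our knowledge, neither the resulting classification of environments nor the constructions of games have been given before.

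In Sec. 2 we set up the model. Sec. 3 describes what games cannot detect, and Sec. 4 what they can. Sec. 5 contains conclusions and open questions. The proofs are in the Supplement.

## 2. Model definition

### 2.1 Population dynamics and environmental process

There are $i$ mutants (type $A$) and $N-i$ wildtypes (type $B$), and we write $x=x_i=i/N$. The environment has states $\sigma=1,\dots,k$, with $k\ge2$. Its transition matrix $\mu$ is irreducible and does not depend on $N$; we call such a matrix a *switching matrix*. Its stationary distribution is $\delta$.

In one time step the population moves to $i\pm1$ with probability $\omega^\pm_{i,\sigma}$, where $\sigma$ is the current environment. Independently, the environment moves according to $\mu$. As in [1,2] we use the Moran process with exponential fitness,

$$\omega^\pm_{i,\sigma}=x(1-x)f^\pm\big(x,g^N_\sigma(x)\big),\qquad f^+(x,g)=\frac{e^g}{1-x+xe^g},\qquad f^-(x,g)=\frac1{1-x+xe^g}.$$

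Here $g^N_\sigma(x)=\beta[\pi_A^\sigma(i)-\pi_B^\sigma(i)]$ is the payoff difference multiplied by a fixed intensity of selection $\beta>0$.

We write $\varphi_{i,\sigma}$ for the probability of fixation from $(i,\sigma)$. The sojourn time $t_{i,\sigma;j}$ is the mean number of steps spent at $j$ before absorption, and $t^\star_{i,\sigma;j}$ is the same mean conditioned on fixation. Summing over $1\le j\le N-1$ gives the unconditional and conditional fixation times $t_{i,\sigma}$ and $t^\star_{i,\sigma}$.

### 2.2 Multi-player games

In an $n$-player game [10], an individual whose $n-1$ opponents include $j$ mutants receives $a_{j,\sigma}$ if it is of type $A$, and $b_{j,\sigma}$ if it is of type $B$. Opponents are sampled without replacement. Then $g^N_\sigma$ is a polynomial in $x$, whose coefficients differ by $O(1/N)$ from those of

$$g_\sigma(x)=\beta\sum_{j=0}^{n-1}(a_{j,\sigma}-b_{j,\sigma})\binom{n-1}{j}x^j(1-x)^{n-1-j}.$$

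We call $g=(g_1,\dots,g_k)$ the *profile* of the game. Every vector of polynomials is the profile of some game, for any given $\beta$ and with all $b_{j,\sigma}=1$. The game is always fixed before $N\to\infty$.

For $k=2$ we label the states $\pm$ and put $p^\pm=\mu_{\pm\to\mp}$. Following [2], the switching parameters are the mean period $T=1/p^++1/p^-$ and the time fraction $\delta^+=p^-/(p^++p^-)$. A game has *opposite payoffs* if $g_-=-g_+$. The two environments then have the same fixed points and opposite directions of flow, as in the example of [2].

## 3. Fixation probabilities and sojourn times in large populations

### 3.1 Effective potential

Freeze the frequency $x\in(0,1)$ and the vector $g\in\mathbb R^k$. The moment generating function of one step in environment $\sigma$ is

$$d_\sigma=1+x(1-x)\big[f^+(x,g_\sigma)(e^\vartheta-1)+f^-(x,g_\sigma)(e^{-\vartheta}-1)\big].$$

Let $D=\mathrm{diag}(d_\sigma)$, and let $\rho$ be the Perron root of $D\mu$. The equation $\rho=1$ has the solution $\vartheta=0$ and exactly one further solution, counted with multiplicity. We denote it by $\theta(x,g;\mu)$. It extends smoothly to $x=0,1$ (Lemma S1). For a game with profile $g$, define

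$$V(x)=\int_0^x\theta\big(y,g(y);\mu\big)\,dy,\qquad c_j=e^{NV(x_j)},\qquad S_{a,b}=\sum_{j=a}^{b-1}c_j .$$

**Theorem 1.** *Fix a game and a compact set $K$ of switching matrices. For all large $N$, all $1\le i,j\le N-1$, all $\sigma$ and all $\mu\in K$,*

$$\varphi_{i,\sigma}\asymp\frac{S_{0,i}}{S_{0,N}},\qquad 1-\varphi_{i,\sigma}\asymp\frac{S_{i,N}}{S_{0,N}},\tag{1}$$

$$t_{i,\sigma;j}\asymp\frac{S_{0,\min(i,j)}\,S_{\max(i,j),N}}{x_j(1-x_j)\,c_j\,S_{0,N}},\qquad t^\star_{i,\sigma;j}\asymp t_{i,\sigma;j}\frac{S_{0,j}}{S_{0,i}}.\tag{2}$$

*Here $\asymp$ means that the ratio lies between positive constants depending only on the game and on $K$. If $V(x)/x$, extended continuously to $x=0$, is negative on $[0,1]$ for every $\mu\in K$, then uniformly on $K$*

$$\varphi_{1,\sigma}\to1-\Big(\sum_{\sigma'}\delta_{\sigma'}e^{g_{\sigma'}(0)}\Big)^{-1}.\tag{3}$$

Up to constants, (1) and (2) are the classical expressions for a fixed environment [11] in which the mutant has relative fitness $e^{-\theta}$. They imply the uniform estimates

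$$\frac{\log\varphi_{1,\sigma}}N\to-\max V,\qquad \frac{\log t^\star_{1,\sigma;j}}N=U(x_j)+o(1),\qquad \frac{\log t^\star_{1,\sigma}}N\to\max U,\tag{4}$$

where

$$U(x)=\min\Big\{\max_{[0,x]}V,\ \max_{[x,1]}V\Big\}-V(x).$$

### 3.2 Equivalent environments

We call two switching matrices *equivalent* if all their corresponding principal minors agree. In that case $D\mu$ and $D\mu'$ have the same characteristic polynomial for every diagonal $D$. They therefore give the same $\theta$ and the same $V$.

**Corollary 2.** *In any fixed game, replacing the switching matrix by an equivalent one changes all fixation and extinction probabilities, sojourn times and fixation times by factors that are bounded above and below as $N\to\infty$.*

The quantities themselves may be exponentially large or small in $N$. There are two basic examples of equivalence.

*Time reversal.* The matrix $\mu^R_{\sigma\to\sigma'}=\delta_{\sigma'}\mu_{\sigma'\to\sigma}/\delta_\sigma$ is diagonally similar to $\mu^{\mathsf T}$, and hence equivalent to $\mu$.

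*Rotations.* Suppose that state $\sigma$ is left with probability $p_\sigma$ per step, always for the next state of a cycle through all $k$ states. The proper principal minors are products of the numbers $1-p_\sigma$, and the determinant is $\prod(1-p_\sigma)+(-1)^{k-1}\prod p_\sigma$. All $(k-1)!$ orderings of the cycle are therefore equivalent.

Usually time reversal is the only possibility. A *cut* of $\mu$ is a set of between $2$ and $k-2$ states for which both off-diagonal blocks have rank one. If an irreducible matrix has no cut, every matrix with the same principal minors is diagonally similar to it or to its transpose [12,13]. For switching matrices this leaves only $\mu$ and $\mu^R$, because the eigenvalue $1$ is simple. Matrices with $k\le3$ have no cuts, and for $k=2$ equivalent matrices are equal. Matrices with cuts are classified in [14].

### 3.3 The residual effect of time reversal

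The bounded factor in Corollary 2 need not tend to one. Let $Z=(I-\mu+\mathbf 1\delta^{\mathsf T})^{-1}$ and $\langle a,b\rangle=\sum_\sigma\delta_\sigma a_\sigma b_\sigma$.

**Proposition 3.** *Fix $\mu$ and the payoffs, write $g=\beta h$, and suppose that $h_\sigma(x)<0$ for all $\sigma$ and all $x\in[0,1]$. Then $\varphi_{1,\sigma}(\mu)/\varphi_{1,\sigma}(\mu^R)$ has a positive limit $\Lambda$ as $N\to\infty$. As $\beta\to0$,*

$$\log\Lambda=\beta^2\int_0^1x(1-x)\big[\langle h,Zh'\rangle-\langle h',Zh\rangle\big]\,dx+O(\beta^3).\tag{5}$$

The integral is a weighted signed area swept out by the payoff vector, reminiscent of geometric phases in stochastic kinetics [15]. For the deterministic cycle $1\to2\to3\to1$ one has $Z-Z^{\mathsf T}=(\mu-\mu^{\mathsf T})/3$. The two-player game $h=(-1,x-2,-2)$ then gives $\log\Lambda=\beta^2/54+O(\beta^3)$.

## 4. Games that discriminate between environments

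### 4.1 Separating sets of environments

Equivalence is the only obstruction to telling environments apart.

**Theorem 4.** *For non-empty compact sets $K_1,K_2$ of $k\times k$ switching matrices, the following are equivalent.*

*(a) No member of $K_1$ is equivalent to a member of $K_2$.*

*(b) There is a game for which $\varphi_{\lfloor N/2\rfloor,\sigma}$ tends to $1$ on $K_1$ and to $0$ on $K_2$.*

*(c) For every $\varepsilon>0$ there is a game for which $\lim\varphi_{1,\sigma}\ge1-\varepsilon$ on $K_1\cup K_2$, and*

$$\frac1{t^\star_{1,\sigma}}\sum_{j<N/2}t^\star_{1,\sigma;j}\ \longrightarrow\ \begin{cases}1&\text{on }K_1,\\0&\text{on }K_2.\end{cases}$$

*The limits in (b) and (c) are uniform in $\mu$ and $\sigma$.*

In (c) the mutant is likely to succeed in all the environments considered. Its sojourn times reveal the set to which the environment belongs.

### 4.2 Fixation of a single mutant

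**Theorem 5.** *Let $\varepsilon>0$, and suppose that either*

*(i) $K_1,K_2$ are finite sets of $k\times k$ switching matrices, with no member of $K_1$ equivalent to a member of $K_2$; or*

*(ii) $k=2$, and $K_1,K_2$ are any two disjoint compact sets of switching parameters $(T,\delta^+)$.*

*Then there are a game and a constant $c>0$ such that, for all large $N$ and all $\sigma$,*

$$\varphi_{1,\sigma}\ge1-\varepsilon\ \text{ on }K_1,\qquad\varphi_{1,\sigma}\le e^{-cN}\ \text{ on }K_2 .$$

*In case (ii) the game can be chosen with opposite payoffs.*

Take finitely many disjoint closed discs in the domain of $(T,\delta^+)$. Let $K_1$ consist of their centres and $K_2$ of their boundaries. For all large $N$ the fixation probability then has a local maximum inside every disc. The monotonicity seen in [2] thus does not extend to general games with opposite payoffs.

We can also take $K_1$ and $K_2$ on one line of constant $\delta^+$. The mutant can then be made to succeed and fail alternately, any finite number of times, as the period $T$ increases. All these environments have the same averaged transition probabilities, so the fast-switching approximation of [1] does not distinguish between them.

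### 4.3 Conditional fixation time

**Theorem 6.** *Let $k=2$, let $F$ be a continuous function on a compact set $K$ of switching parameters, and let $\varepsilon>0$. There are a game, not necessarily with opposite payoffs, and constants $J_0,\eta>0$ such that on $K$*

$$\lim_{N\to\infty}\varphi_{1,\sigma}\ge1-\varepsilon,\qquad\Big|\lim_{N\to\infty}\frac{\log t^\star_{1,\sigma}}{N}-J_0-\eta F\Big|\le\eta\varepsilon .$$

*Both limits are uniform on $K$.*

Up to a shift and a scale factor, the exponential growth rate of the conditional fixation time can therefore approximate any continuous function of $T$ and $\delta^+$. In particular, for large $N$ this time can have a local minimum inside each of finitely many prescribed disjoint discs.

## 5. Conclusions and outlook

For large populations and a fixed switching matrix, the principal minors of that matrix are exactly the information that multi-player games can turn into an exponentially large effect. The order of the environments in a rotation contributes only a bounded factor, however nonlinear the game. For two environmental states, on the other hand, any pattern of success and failure on disjoint compact sets of switching parameters occurs in some game.

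The constants in Theorem 1 depend on the game and the switching matrix, and we have not treated switching periods that grow with $N$. The constructions give no bound on the number of players, and it would be interesting to know how many are needed for a given number of extrema. Finally, for $k\ge3$ Theorem 4 applies to compact sets, whereas Theorem 5 is restricted to finite sets. We do not know whether this restriction is necessary.

## References

1. P. Ashcroft, P. M. Altrock, T. Galla, Fixation in finite populations evolving in fluctuating environments, *J. R. Soc. Interface* 11, 20140663 (2014).
2. J. W. Baron, T. Galla, Sojourn times and fixation dynamics in multi-player games with fluctuating environments, arXiv:1612.05530.
3. M. Danino, N. M. Shnerb, Fixation and absorption in a fluctuating environment, arXiv:1710.08807.
4. A. Guillin, A. Personne, E. Strickler, Persistence in the Moran model with random switching, arXiv:1911.01108.
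5. M. Mobilia, Dynamics of fluctuating populations in multi-state switching environments, arXiv:2608.12208.
6. M. I. Freidlin, A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, Chapter 7.
7. P. C. Bressloff, J. M. Newby, Path integrals and large deviations in stochastic hybrid systems, *Phys. Rev. E* 89, 042701 (2014).
8. M. Assaf, M. Mobilia, E. Roberts, Cooperation dilemma in finite populations under fluctuating environments, *Phys. Rev. Lett.* 111, 238101 (2013).
9. E. Bolthausen, I. Goldsheid, Lingering random walks in random environment on a strip, *Commun. Math. Phys.* 278, 253 (2008).
10. C. S. Gokhale, A. Traulsen, Evolutionary games in the multiverse, *Proc. Natl. Acad. Sci. USA* 107, 5500 (2010).
11. W. J. Ewens, *Mathematical Population Genetics I*, Springer (2004).
12. D. J. Hartfiel, R. Loewy, On matrices having equal corresponding principal minors, *Linear Algebra Appl.* 58, 147 (1984).
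13. R. Loewy, Principal minors and diagonal similarity of matrices, *Linear Algebra Appl.* 78, 23 (1986).
14. A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961.
15. N. A. Sinitsyn, I. Nemenman, The Berry phase and the pump flux in stochastic chemical kinetics, *EPL* 77, 58001 (2007).
16. J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* 12, 283 (1961).
17. G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems* 2, 303 (1989).

---

# Supplementary Material

## S1. Properties of the local exponent

Write $z=e^\vartheta$ and $s=x(1-x)(z-1)$. We regard $f^\pm$ as diagonal matrices and put $E=f^+-f^-/z$, so that $D=I+sE$. Let $r$ and $\ell$ be the right and left Perron vectors of $D\mu$, normalised by $\delta\cdot r=\ell\cdot r=1$.

The Perron root is simple, so $\rho$, $r$ and $\ell$ are analytic in $(s,E,\mu)$. At $s=0$ we have $\rho=1$ and $r=\mathbf 1$. Hence

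$$\rho=1+s\kappa,\qquad r=\mathbf 1+su,$$

where $\kappa$ and $u$ are smooth, including at $s=0$. There they satisfy $\kappa=\delta\cdot E\mathbf 1$ and $(I-\mu)u=E\mathbf 1-\kappa\mathbf 1$.

**Lemma S1.** *For each $x\in[0,1]$, $g$ and $\mu$, the function $\vartheta\mapsto\kappa$ has exactly one zero $\theta(x,g;\mu)$, and $\partial_\vartheta\kappa>0$ there. In particular $\theta$ is smooth. Moreover,*

$$-\max_\sigma g_\sigma\le\theta\le-\min_\sigma g_\sigma,\qquad\theta(1-x,-g)=-\theta(x,g),\qquad\theta(0,g)=-\log\sum_\sigma\delta_\sigma e^{g_\sigma}.\tag{S1}$$

*Proof.* The Perron root lies between the smallest and largest row sums, so $\kappa$ lies between the smallest and largest $E_\sigma$. Since $E_\sigma$ has the sign of $g_\sigma+\vartheta$, there is a zero in the stated interval.

For $x\in\{0,1\}$ we have $\kappa=\sum_\sigma\delta_\sigma(f^+_\sigma-f^-_\sigma e^{-\vartheta})$. This has positive derivative, and it gives the last formula in (S1).

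For $0<x<1$, each $\log d_\sigma$ has positive second derivative in $\vartheta$. By Kingman's theorem [16], the spectral radius of a matrix whose entries are log-convex or identically zero is log-convex. Applying this locally to $e^{-a\vartheta^2}D\mu$, with small $a>0$, gives $\partial^2_\vartheta\log\rho>0$. Therefore $\vartheta^{-1}\log\rho$ has positive derivative everywhere. It is a smooth positive multiple of $\kappa$, which proves uniqueness and the sign of $\partial_\vartheta\kappa$.

Finally, the substitution $(x,g,\vartheta)\mapsto(1-x,-g,-\vartheta)$ leaves $D$ unchanged. ∎

**Lemma S2.** *The following are equivalent: (a) $\mu$ and $\mu'$ are equivalent; (b) $\theta(\frac12,g;\mu)=\theta(\frac12,g;\mu')$ for all $g$; (c) the surfaces $\{d:\rho(\mathrm{diag}(d)\mu)=1\}$ and $\{d:\rho(\mathrm{diag}(d)\mu')=1\}$ coincide near $d=\mathbf 1$.*

*Proof.* We saw in Sec. 3.2 that (a) implies (b).

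Fix $x=\frac12$ and $\vartheta=1$. Then $d_\sigma$ is strictly increasing in $g_\sigma$ and equals $1$ at $g_\sigma=-1$, so every $d$ near $\mathbf 1$ arises from some $g$. Such a $d$ lies on the surface precisely when $\theta(\frac12,g)=1$. Thus (b) implies (c).

Assume (c), and let $\chi_\mu(d)=\det(I-\mathrm{diag}(d)\mu)$. This polynomial has degree at most one in each variable, and its coefficients are the principal minors up to sign. Near $\mathbf 1$ it is a non-vanishing multiple of $1-\rho$. At $\mathbf 1$ we have $\partial\rho/\partial d_\sigma=\delta_\sigma>0$, so all partial derivatives of $\chi_\mu$ are non-zero there. A factor of $\chi_\mu$ vanishing at $\mathbf 1$ must therefore involve every variable, and its cofactor is constant. Hence $\chi_\mu$ is irreducible, and so is $\chi_{\mu'}$.

Write $\chi_\mu=P-d_1Q$ and $\chi_{\mu'}=P'-d_1Q'$, with $P,Q,P',Q'$ independent of $d_1$. By (c), $P/Q=P'/Q'$ on an open set, so $Q'\chi_\mu=Q\chi_{\mu'}$. As $\chi_\mu$ does not divide $Q$, it is proportional to $\chi_{\mu'}$. Both equal $1$ at $d=0$, so they are equal. ∎

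## S2. Calculation of fixation probabilities and sojourn times

All estimates in this section are uniform for $\mu\in K$.

### S2.1 Sub- and supermartingales

Put $w=x(1-x)u$, so that $r=\mathbf 1+(z-1)w$. Dividing the eigenvalue equation by $z-1$ gives

$$(D\mu-I)w+x(1-x)E\mathbf 1=x(1-x)\kappa r.\tag{S2}$$

By continuity this also holds at $z=1$. This is why no separate treatment of fixed points is needed.

We first evaluate all quantities along the curve $g=g(x)$, $\vartheta=\theta(x,g(x))$, on which $\rho=1$. A prime denotes the derivative along this curve. Define

$$b=f^+\mu(zw)'-z^{-1}f^-\mu w',\qquad\gamma=-\frac{\ell\cdot b}{\partial_\vartheta\kappa}.\tag{S3}$$

The vector $b+\gamma(\partial_\vartheta\kappa)r$ is annihilated by $\ell$. Applying $(I-D\mu+r\ell^{\mathsf T})^{-1}$ to it therefore gives a smooth function $v(x)$ with

$$(I-D\mu)v=b+\gamma(\partial_\vartheta\kappa)r.\tag{S4}$$

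Fix $\varepsilon\in[-1,1]$, and set

$$\vartheta_j=\theta\big(x_j,g^N(x_j)\big)+\frac{\gamma(x_j)+\varepsilon}N,\qquad z_j=e^{\vartheta_j},\qquad\hat c_j=\prod_{l=1}^jz_l .$$

Comparison of a Riemann sum with its integral shows that $\hat c_j\asymp c_j$. Let $w_j$ be $w$ evaluated at $(x_j,g^N(x_j),\vartheta_j)$, and define the vectors

$$W_j=w_j+\frac{x_j(1-x_j)v(x_j)}N,\qquad H_j=\sum_{l=0}^{j-1}\hat c_l\,\mathbf 1+\hat c_jW_j .$$

Since $W_0=W_N=0$, we have $H_0=0$, and all components of $H_N$ equal $\sum_{l<N}\hat c_l$. Taylor expansion gives

$$\begin{aligned}H_{j+1}-H_j&=\hat c_j\big[\mathbf 1+(z_j-1)W_j+(zw)'/N+O(N^{-2})\big],\\ H_j-H_{j-1}&=\hat c_jz_j^{-1}\big[\mathbf 1+(z_j-1)W_j+w'/N+O(N^{-2})\big].\end{aligned}$$

The brackets equal $r+O(1/N)$, and $r$ is uniformly positive. For large $N$ it follows that

$$H_{j+1,\sigma}-H_{j,\sigma}\asymp c_j,\qquad|H_{j,\sigma}-H_{j,\sigma'}|=O(c_j).\tag{S5}$$

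The vector of expected one-step changes of $H$ at level $j$ is

$$(\mu-I)H_j+x_j(1-x_j)\big[f^+\mu(H_{j+1}-H_j)-f^-\mu(H_j-H_{j-1})\big].$$

Inserting the expansions and using (S2), this becomes

$$\hat c_jx_j(1-x_j)\Big[\kappa r+\frac{(D\mu-I)v+b}N+O(N^{-2})\Big].$$

Here $\kappa$ is evaluated at $(x_j,g^N(x_j),\vartheta_j)$, so $\kappa=(\gamma+\varepsilon)\,\partial_\vartheta\kappa/N+O(N^{-2})$. By (S4) the expected change equals

$$\hat c_jx_j(1-x_j)\Big[\frac{\varepsilon\,(\partial_\vartheta\kappa)\,r}N+O(N^{-2})\Big].$$

For fixed $\varepsilon\ne0$ and large $N$, every component has the sign of $\varepsilon$ at all levels $0<j<N$. We obtain a submartingale $H^+$ for $\varepsilon>0$ and a supermartingale $H^-$ for $\varepsilon<0$.

### S2.2 Fixation probabilities

Optional stopping gives

$$H^+_{i,\sigma}/H^+_N\le\varphi_{i,\sigma}\le H^-_{i,\sigma}/H^-_N .$$

Together with (S5), this proves both parts of (1).

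We have $H_{1,\sigma}=1+O(1/N)$, and $H_N$ is within a factor $e^{\pm|\varepsilon|}$ of its value at $\varepsilon=0$. Letting $N\to\infty$ and then $\varepsilon\to0$, we find

$$\frac1{\varphi_{1,\sigma}}=(1+o(1))\sum_{j=0}^{N-1}\exp\sum_{l=1}^j\Big[\theta\big(x_l,g^N(x_l)\big)+\frac{\gamma(x_l)}N\Big].\tag{S6}$$

If $V(x)/x$ is negative on $[0,1]\times K$, the terms are bounded by $Ce^{-aj}$ for some $a>0$. For fixed $j$ they tend to $e^{j\theta(0,g(0))}$. This proves (3).

### S2.3 Sojourn times

Stop $H^\pm$ at levels $0$ and $j$ if $i\le j$, and stop $H^\pm_N-H^\pm$ at levels $j$ and $N$ if $i\ge j$. By (S5),

$$\mathrm{Prob}_{i,\sigma}(\text{visit }j)\asymp\begin{cases}S_{0,i}/S_{0,j},&i\le j,\\ S_{i,N}/S_{j,N},&i\ge j.\end{cases}\tag{S7}$$

Let $q_\sigma$ be the probability of reaching $N$ before $j$, starting from $(j+1,\sigma)$. Let $m=\min_\sigma H^-_{j,\sigma}$, and let $\sigma^*$ maximise $H^+_{j,\sigma}$. Optional stopping and (S5) give

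$$q_\sigma\le\frac{H^-_{j+1,\sigma}-m}{H^-_N-m}\le\frac{Cc_j}{S_{j,N}}\quad\text{for all }\sigma,\qquad q_{\sigma^*}\ge\frac{H^+_{j+1,\sigma^*}-H^+_{j,\sigma^*}}{H^+_N-H^+_{j,\sigma^*}}\ge\frac{c_j}{CS_{j,N}}.$$

In the same way, the probability of reaching $0$ before $j$ from $(j-1,\sigma)$ is at most $Cc_j/S_{0,j}$ for all $\sigma$. It is at least $c_j/(CS_{0,j})$ when $\sigma$ minimises $H^-_{j,\sigma}$. Put

$$\xi_j=x_j(1-x_j)\,c_j\Big(\frac1{S_{0,j}}+\frac1{S_{j,N}}\Big).$$

Each visit to $j$ is the last with probability $O(\xi_j)$. Starting from $j$, the mean number of visits is therefore at least a constant times $1/\xi_j$.

For the reverse bound, note that the holding probability is

$$1-\omega^+-\omega^-=\frac{(1-x)^2+x^2e^g}{1-x+xe^g},$$

which is bounded below. By irreducibility and compactness, the environment can reach any prescribed state along a path of between $1$ and $k$ steps whose probability is bounded below. The population can wait at $j$ along this path, and leave in either prescribed direction on its last step. From any visit, the probability of at most $k$ remaining visits, including the current one, is thus at least a constant times $\xi_j$. By the strong Markov property the mean number of visits is $O(1/\xi_j)$.

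Multiplying (S7) by $1/\xi_j$ gives the first part of (2). Conditioning on fixation multiplies the mean time at $(j,\sigma')$ by $\varphi_{j,\sigma'}/\varphi_{i,\sigma}$, so the second part follows from (1). This completes the proof of Theorem 1. ∎

### S2.4 Time reversal

Under the assumptions of Proposition 3, $\theta(x,g^N(x))$ is bounded below by a positive constant for large $N$, and it is the same for $\mu$ and $\mu^R$. The sum in (S6) is then dominated by the terms with $N-j\le\sqrt N$. Hence the limit exists, and

$$\log\Lambda=\int_0^1(\gamma^R-\gamma)\,dx,$$

where $\gamma^R$ is (S3) computed for $\mu^R$.

As $\beta\to0$ we have $\theta=O(\beta)$ and $D=I+O(\beta^2)$. Thus $\ell=\delta+O(\beta^2)$ and $\partial_\vartheta\kappa=1+O(\beta)$. The equation for $u$ at $s=0$ gives

$$\mu w=\beta x(1-x)(Z-I)h+O(\beta^2).$$

This expansion can be differentiated in $x$, and $\delta\cdot\mu w=0$ holds exactly. Now

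$$b=(zf^+-f^-/z)\mu w'+z'f^+\mu w,\qquad zf^+_\sigma-f^-_\sigma/z=\beta h_\sigma+2\theta+O(\beta^2).$$

On pairing $b$ with $\delta$, the term containing the scalar $2\theta$ vanishes. The term $z'f^+\mu w$ contributes $O(\beta^3)$, because $z'$, $f^+-I$ and $w$ are each $O(\beta)$. Therefore

$$\gamma=-\beta^2\big\langle h,(Z-I)\,[x(1-x)h]'\big\rangle+O(\beta^3).$$

Time reversal replaces $Z$ by its adjoint for $\langle\cdot,\cdot\rangle$. Subtracting the two expressions gives (5). ∎

## S3. Construction of multi-player games

Throughout, $K$ is the compact set of switching matrices under consideration, and we may assume $\varepsilon<1$.

### S3.1 Reduction to piecewise constant profiles

The definition of $V$ makes sense for a piecewise constant profile with finitely many pieces. Replace each jump by a linear interpolation over a short interval, and approximate the result uniformly by polynomials. This produces a game. The changes in $g(0)$ and in $V(x)/x$ can be made arbitrarily small, uniformly on $[0,1]\times K$, and the same then holds for $V$ and $U$. The relation $g_-=-g_+$ can be preserved. It therefore suffices to establish strict inequalities for piecewise constant profiles.

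A *block* is an interval on which the profile has a constant value $g$. If it has length $\eta\lambda$ and lies within $O(\eta)$ of $x$, it changes $V$ by $\eta\lambda\,\theta(x,g;\mu)+O(\eta^2)$. By (S1), $V$ has slope exactly $-G$ on a block with value $G\mathbf 1$.

### S3.2 Proof of Theorem 4

Corollary 2 shows that each of (b) and (c) implies (a).

Assume (a). By Lemma S2 and compactness of $K_1\times K_2$, there are vectors $g^1,\dots,g^m$ such that the map

$$y(\mu)=\big(\theta(\tfrac12,g^a;\mu)\big)_{a=1,\dots,m}$$

sends $K_1$ and $K_2$ to sets at distance $2\Delta>0$. Choose finite $\Delta$-nets $Y_1\subset y(K_1)$ and $Y_2\subset y(K_2)$. For $p\in Y_1\cup Y_2$ put

$$F_p(\mu)=2p\cdot y(\mu)-|p|^2=|y(\mu)|^2-|y(\mu)-p|^2 .$$

The function $\mathcal D=\max_{p\in Y_1}F_p-\max_{p\in Y_2}F_p$ is at least $3\Delta^2$ on $K_1$ and at most $-3\Delta^2$ on $K_2$.

Each $F_p$ is affine in $y$, and $\theta(\frac12,-g)=-\theta(\frac12,g)$. A finite string of blocks near $\frac12$ can therefore change $V$ by $\eta F_p+O(\eta^2)$, and another by $-\eta F_p+O(\eta^2)$. Choose $C>\max|F_p|$ such that $V$ varies by at most $\eta C$ along each of these strings.

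A *pulse* consists of four successive changes of $V$, by $\eta F_p$, $4\eta C$, $-4\eta C$ and $-\eta F_p$. Its net change is $O(\eta^2)$, and its maximal height is $\eta(F_p+4C)+O(\eta^2)$. Place the pulses for $Y_1$ immediately to the left of $\frac12$, those for $Y_2$ immediately to the right, and set $g=0$ elsewhere. Then

$$\max_{[0,1/2]}V-\max_{[1/2,1]}V=\eta\mathcal D+O(\eta^2).$$

For small $\eta$, (1) gives (b).

For (c), change the sign of the profile, so that the pulses become dips. In addition set $g=G\mathbf 1$ on $[0,\frac14]$ and $g=-G\mathbf 1$ on $[\frac78,1]$, where $e^{-G}<\varepsilon$. Then $V=-G/4+O(\eta)$ on $[\frac14,\frac78]$, and $V(1)=-G/8+O(\eta^2)$. For small $\eta$ we have $V(x)/x<0$, so (3) applies. Also $U=\max\{V(1)-V,0\}$, whence

$$\max_{[0,1/2]}U-\max_{[1/2,1]}U=\eta\mathcal D+O(\eta^2).$$

Now (4) gives (c). ∎

### S3.3 Finite families of environments

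**Lemma S3.** *Let $\mu_1,\dots,\mu_m$ be pairwise inequivalent. If $\sum_l\lambda_l\,\theta(x,g;\mu_l)=0$ for all $x\in(0,1)$ and $g\in\mathbb R^k$, then all $\lambda_l$ vanish.*

*Proof.* Taking $g=\mathbf 1$ gives $\sum_l\lambda_l=0$. With $\operatorname{logit}x=\log\frac x{1-x}$, define $p_\sigma$ and $q$ by

$$\operatorname{logit}p_\sigma=\operatorname{logit}x+g_\sigma,\qquad\operatorname{logit}q=\operatorname{logit}x-\vartheta .$$

Direct substitution gives

$$d_\sigma=1-\psi(q)(p_\sigma-q),\qquad\psi(q)=\frac{q-x}{q(1-q)}.$$

For small $a\in\mathbb R^k$, let $\tau_l(a)$ be the small solution $\tau$ of $\rho\big(\mathrm{diag}(1+\tau-a_\sigma)\mu_l\big)=1$. These functions are analytic, vanish at $0$, and are pairwise distinct by Lemma S2. We can therefore choose $h\in\mathbb R^k$ such that the analytic functions $R_l(\nu)=\tau_l(\nu h)/\nu$ are pairwise distinct.

Take $p_\sigma=q_0+\epsilon h_\sigma$, with $q_0\in(0,1)\setminus\{x\}$ and $\epsilon$ small. The value $q_l$ corresponding to $\theta(x,g;\mu_l)$ is the solution near $q_0$ of

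$$q_l=q_0+\epsilon R_l\big(\epsilon\psi(q_l)\big).$$

Lagrange's inversion formula gives

$$\operatorname{logit}q_l=\operatorname{logit}q_0+\sum_{j\ge1}\frac{\epsilon^j}{j!}\,\partial_{q_0}^{\,j-1}\frac{R_l(\epsilon\psi(q_0))^j}{q_0(1-q_0)}.$$

Write $\sum_l\lambda_lR_l(\nu)^j=\sum_iM_{j,i}\nu^i$. By hypothesis $\sum_l\lambda_l\operatorname{logit}q_l=0$, and the coefficient of $\epsilon^J$ yields

$$\sum_{j=1}^J\frac{M_{j,J-j}}{j!}\,\partial_q^{\,j-1}\frac{\psi(q)^{J-j}}{q(1-q)}=0 .$$

This identity is rational in $q$ and polynomial in $x$, so it also holds at $x=0$, where $\psi=1/(1-q)$. The function multiplying $M_{j,J-j}$ then has a pole of order exactly $j$ at $q=0$. Hence all $M_{j,i}$ vanish, and $\sum_l\lambda_lR_l(\nu)^j=0$ for all $j\ge0$. At a small $\nu$ where the values $R_l(\nu)$ are distinct, this Vandermonde system forces all $\lambda_l=0$. ∎

### S3.4 Two environments with opposite payoffs

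**Lemma S4.** *Let $k=2$ and let $K$ be compact. The functions $\mu\mapsto\theta(x,(g,-g);\mu)$, with $0<x<1$ and $g>0$, span a dense subspace of $C(K)$.*

*Proof.* We use the Hahn–Banach argument familiar from approximation by ridge functions [17]. Let $m$ be a finite signed measure on $K$ that annihilates all these functions. We must show that $m=0$.

*Step 1: an expansion near $x=0$.* Put $\delta^-=1-\delta^+$, and use the coordinates

$$M=\delta^+-\delta^-,\qquad L=T\delta^+\delta^--1 .$$

On $K$, $M$ stays in a compact subinterval of $(-1,1)$ and $L$ is bounded. Put $y=2x-1$, $\tau=\tanh(g/2)$ and $\zeta=-\tanh(\vartheta/2)$. Then

$$1-d_\pm=\frac{(1-y^2)\,\zeta\,(\pm\tau-\zeta)}{(1-\zeta^2)(1\pm y\tau)},$$

$$\frac{\det(I-D\mu)}{p^++p^-}=\delta^+(1-d_+)+\delta^-(1-d_-)+L(1-d_+)(1-d_-).$$

The determinant contains the factor $1-\rho=-s\kappa$. After division by $(1-y^2)\zeta$ it therefore still vanishes at $\vartheta=\theta$. Rearranging this condition gives

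$$\alpha=M-(1-y^2)LR,\qquad\alpha=\frac{\zeta+y\tau^2}{\tau(1+y\zeta)},\qquad R=\frac{\zeta(\tau^2-\zeta^2)}{\tau(1+y\zeta)(1-\zeta^2)}.$$

By (S1) the root has $|\zeta|\le\tau$, and $\zeta\mapsto\alpha$ maps $[-\tau,\tau]$ diffeomorphically onto $[-1,1]$. We may thus write $R=R_y(\alpha)$ and $\vartheta=\Theta_y(\alpha)$, analytically in $(\alpha,y)$. At $y=-1$ we have $\zeta=\tau(\alpha+\tau)/(1+\tau\alpha)$, and so

$$\Theta_{-1}(\alpha)=\log\frac{1-\tau^2}{1+2\tau\alpha+\tau^2},\qquad R_{-1}(\alpha)=\frac{\tau^2(\alpha+\tau)(1-\alpha^2)}{(1-\tau^2)(1+2\tau\alpha+\tau^2)}.\tag{S8}$$

For fixed $\tau\in(0,1)$ and $y$ close to $-1$, Lagrange's formula gives

$$\theta=\Theta_y(M)+\sum_{l\ge1}\frac{[-(1-y^2)L]^l}{l!}\,\partial_M^{\,l-1}\big[R_y(M)^l\,\Theta_y'(M)\big],\tag{S9}$$

with uniform convergence on $K$.

Let $m_l$ be the image of the measure $L^lm$ under the coordinate $M$. We prove by induction that $m_l=0$ for all $l\ge0$. Put $c=(\tau+1/\tau)/2$, which ranges over $(1,\infty)$. Then $1+2\tau M+\tau^2=2\tau(c+M)$ and $c-\tau=\sqrt{c^2-1}$.

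*Step 2: the case $l=0$.* Letting $y\to-1$ gives $\int\Theta_{-1}\,dm_0=0$. As $\tau\to1$, the term $\log(1-\tau^2)$ diverges while the rest of $\Theta_{-1}$ stays bounded. Hence $m_0$ has total mass zero, and $\int\log(c+M)\,dm_0=0$ for all $c>1$. Expanding at $c=\infty$ shows that all moments of $m_0$ vanish.

*Step 3: the induction step.* Suppose that $m_0=\dots=m_{l-1}=0$. Integrate (S9) against $m$. The terms of index less than $l$ vanish for every $y$. Divide by $(1-y^2)^l$ and let $y\to-1$. By (S8),

$$\int\partial_M^{\,l-1}\Big[\frac{(1-M^2)^l(M+\tau)^l}{(c+M)^{l+1}}\Big]dm_l=0 .$$

Define

$$\Phi(c)=\int\partial_M^{\,l-1}\Big[\frac{(1-M^2)^l}{c+M}\Big]dm_l .$$

This function is holomorphic outside a compact subinterval of $(-1,1)$, and in particular at $c=1$. Substituting $M+\tau=(c+M)-\sqrt{c^2-1}$ and expanding the power, we obtain

$$\sum_{a=0}^l\binom la\frac{(c^2-1)^{a/2}}{a!}\,\Phi^{(a)}(c)=0\qquad(c>1).$$

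Suppose that $\Phi\not\equiv0$, and let $\nu\ge0$ be its order of vanishing at $c=1$. As $c\downarrow1$, a term with $a\le\nu$ has order exactly $(c-1)^{\nu-a/2}$. A term with $a>\nu$ is $O((c-1)^{a/2})$. The term $a=\min(l,\nu)$ therefore dominates all the others, which is a contradiction.

Hence $\Phi\equiv0$. Expanding at infinity gives

$$\int\partial_M^{\,l-1}\big[(1-M^2)^lP(M)\big]\,dm_l=0$$

for every polynomial $P$. On a compact subinterval of $(-1,1)$ the factor $(1-M^2)^l$ does not vanish, and polynomials are dense in $C^{l-1}$. These integrands are therefore uniformly dense in the continuous functions, and $m_l=0$.

Thus $m$ annihilates all polynomials in $(M,L)$, and $m=0$. ∎

### S3.5 Proofs of Theorems 5 and 6

For Theorem 5 let $K=K_1\cup K_2$. There is a finite sum

$$\tilde F(\mu)=\sum_a\lambda_a\,\theta(x^a,g^a;\mu),\qquad0<x^a<1,\tag{S10}$$

that is negative on $K_1$ and positive on $K_2$. In case (i) this follows from Lemma S3, applied to one representative of each equivalence class. In case (ii) it follows from Lemma S4, and each $g^a$ has opposite components. By the symmetry in (S1), we may assume that all $\lambda_a>0$.

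Let $\Gamma=G\mathbf 1$ in case (i) and $\Gamma=(G,-G)$ in case (ii). Take $G$ so large that $\sum_\sigma\delta_\sigma e^{\Gamma_\sigma}>2/\varepsilon$ on $K$. Then $\theta(0,\Gamma)<0$. Choose $\xi>0$ so small that $\theta(x,\Gamma)<0$ on $[0,\xi]\times K$ and all $x^a$ lie in $(\xi,1-\xi)$. Define the profile to be

- $\Gamma$ on $[0,\xi]$, and $-\Gamma$ on $[1-\xi,1]$;
- $g^a$ on disjoint blocks of length $\eta\lambda_a$, placed within $O(\eta)$ of $x^a$;
- zero elsewhere.

The potential has negative slope on $[0,\xi]$. It stays within $O(\eta)$ of $V(\xi)<0$ on $[\xi,1-\xi]$, and it increases on $[1-\xi,1]$. By (S1) the contributions of the two end intervals cancel exactly, for every $\mu$. Hence

$$V(1)=\eta\tilde F(\mu)+O(\eta^2).$$

For small $\eta$ we have $V(x)/x<0$ on $[0,1]\times K_1$, and $V(1)>0$ on $K_2$. Theorem 5 follows from (3), (4) and Sec. S3.1. ∎

For Theorem 6, use Lemma S4 to choose (S10) with $|\tilde F-F|<\varepsilon/2$ on $K$, again with all $\lambda_a>0$. Take $G$ with $e^{-G}<\varepsilon$, and $\xi>0$ such that all $x^a$ lie in $(4\xi,1-\xi)$. Use the blocks for $\tilde F$ as above. Set $g=G\mathbf 1$ on $[0,3\xi]$, set $g=-G\mathbf 1$ on $(3\xi,4\xi]$ and on $[1-\xi,1]$, and set $g=0$ elsewhere. Then

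$$V(3\xi)=-3\xi G,\qquad V=-2\xi G+O(\eta)\ \text{ on }[4\xi,1-\xi],\qquad V(1)=-\xi G+\eta\tilde F+O(\eta^2).$$

For small $\eta$ we have $V(x)/x<0$, and

$$\max U=V(1)-V(3\xi)=2\xi G+\eta\tilde F+O(\eta^2).$$

Fix $\eta$ so small that the last error is below $\eta\varepsilon/4$. Then approximate the profile by a game as in Sec. S3.1, changing $\max U$ by less than $\eta\varepsilon/4$. Equations (3) and (4) give the theorem, with $J_0=2\xi G$. ∎
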